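\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\DeclareMathOperator{\capa}{cap}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}

\title[Limits of time dependent delayed feedback control]{On the exact limits of robust stabilization of cycles by time dependent delayed feedback control}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We determine how much uncertainty in the multiplier of a cycle can be tolerated by a differentiable delayed feedback control (DFC) that may depend on time. For differentiable $f:\mathbb{R}\rightarrow\mathbb{R}$ we consider the system
$$x(k+1)=f(x(k))+u(k),$$
where $u(k)$ is any differentiable function of the last $n=(N-1)T+1$ values of $f$, $N\geq2$, that vanishes along $T$-cycles. A single such control can make all $T$-cycles with multiplier in $[-L,1)$, of all $f$, locally exponentially stable if and only if $L<L_n$. Here $L_n$ is an explicit algebraic number depending only on $n$, with
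$$L_2=8,\qquad L_3=9+6\sqrt3,\qquad L_n=(2.2767\ldots)\,n^2+O(1).$$
Every $L<L_n$ is reached by the control of Dmitrishin, Hagelstein, Khamitova, and Stokolos with periodic nonnegative coefficients. For multipliers in a finite union of compact intervals not containing $1$, stabilizability and the optimal rate of convergence are given by a weighted Green function. Differentiable controls of Pyragas type, which use past states in place of past values of $f$, succeed on such a set for some length of prehistory exactly when its logarithmic capacity is less than $1$.
\end{abstract}

\maketitle

\section{Introduction}

Since the work of Ott, Grebogi, and Yorke \cite{ogy}, a standard way to suppress chaos has been to stabilize one of the unstable periodic orbits of the system. The delayed feedback control (DFC) of Pyragas \cite{pyragas} does this by comparing the present of the system with its past, and so does not require the orbit to be known. But if an orbit is unknown, then usually its multiplier is known only roughly. One control must therefore serve for a whole set of multipliers, and a basic question is how large this set can be for a given length of prehistory.

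Our starting point is the paper \cite{dhks} of Dmitrishin, Hagelstein, Khamitova, and Stokolos. They consider the system
\begin{equation}\label{system}
x(k+1)=f(x(k))+u(k),
\end{equation}
where $f:\mathbb{R}\rightarrow\mathbb{R}$ is differentiable, under the control
\begin{equation}\label{dfc}
u(k)=\sum_{j=1}^N a_jf\big(x(k-(j-1)T)\big)-f(x(k)),\qquad \sum_{j=1}^Na_j=1.
\end{equation}
They show that a $T$-cycle with multiplier $\mu$ has the characteristic polynomial $\lambda^{(N-1)T+1}-\mu\,q(\lambda)^T$, where
$$q(\lambda)=a_1\lambda^{N-1}+\cdots+a_N.$$
They ask for the least $N$ that permits stabilization, and conjecture that $N$ of order $|\mu|^{T/2}$ is enough. The robust form of the question, in which one choice of coefficients has to serve all $\mu\in[-L,1)$, is solved for $T=1,2$ in \cite{fejer}: the supremum of the admissible $L$ is $\cot^2\frac{\pi}{2(N+1)}$ and $N^2$, respectively. Coefficients for general $T$ are proposed in \cite{dst}. In these papers the coefficients are constant, and then no multiplier $\mu\geq1$ can be stabilized. Periodic gains are known to remove obstructions of this kind for individual orbits \cite{schuster,morgul06}, and to improve gain margins in linear control theory \cite{kpt}.

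This leads us to ask what is the most that can be achieved with the prehistory used in \eqref{dfc}, when the form of the control is not prescribed. Let $N\geq2$ and $n=(N-1)T+1$. We allow every control
\begin{equation}\label{output}
u(k)=\Psi_k\big(f(x(k)),f(x(k-1)),\ldots,f(x(k-n+1))\big)
\end{equation}
that vanishes along $T$-cycles, where the $\Psi_k$ are differentiable and independent of $f$. They may be nonlinear, may depend on $k$ in any manner, and may use delays that are not multiples of $T$. Stability always means local exponential stability.

The question has an exact answer. Let $y_n$ be the root in $(1,n)$ of the first equation below, and define $L_n$ by the second:
\begin{equation}\label{Ln}
\left(\frac{n+y}{n-y}\right)^{n}=\frac{y+1}{y-1},\qquad\qquad L_n=\frac{n^2-y_n^2}{y_n^2-1}.
\end{equation}
\emph{Some control \eqref{output} stabilizes every $T$-cycle with multiplier in $[-L,1)$, of every $f$, if and only if $L<L_n$. In that case the control \eqref{dfc} does so, with nonnegative coefficients $a_j(k)$ that are periodic in $k$.} The period of the cycle enters only through $n$. Uniformly in $T$, the least possible $N$ is
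$$N=\frac{\kappa\sqrt L}{T}+O(1),\qquad \kappa=0.66274\ldots.$$
For $T=1$ and $T=2$ the range of multipliers is asymptotically about $5.6$ and $9.1$ times the best range for constant coefficients.

We derive this from a theorem on an arbitrary finite union $M$ of compact intervals with $1\notin M$, so that multipliers greater than $1$ are included. Stabilization by \eqref{output} is possible exactly when a weighted Green function of $M$ is positive at $1$, and this value gives the optimal rate of convergence. The same method applies to differentiable controls that use past states, as those of Pyragas and of Morg\"ul \cite{morgul03} do.

The main difficulty is the lower bound. Under a general control the linearized system depends on the individual derivatives of $f$ along the cycle, and not only on their product as in \cite{dhks}. We show that a robust control must also succeed for \emph{complex} values of these derivatives. We may then take them all equal, and are led to polynomials with a zero of high order at the origin. These are the incomplete polynomials of Lorentz \cite{lorentz}, and the potential theory that we use for them is classical \cite{saffvarga,safftotik}. The matching controls alternate waiting with acting, an idea familiar from \cite{schuster,insperger}. One round of waiting and acting reproduces the average predictive control of Dmitrishin, Iacob, and Stokolos \cite{dis}, which develops a method of Polyak \cite{polyak} and for $T=1$ gives the range $\cot^2\frac{\pi}{4N}\approx1.62N^2$. We approach the optimum by changing the coefficients from round to round.

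The next section contains the general theorem. In Section 3 we evaluate its criterion for intervals and for long cycles, and in Section 4 we treat controls that use past states.

\section{Derivation of the optimal rate associated to a set of multipliers}

We begin with definitions. Fix $T\geq1$. A $T$-cycle of $f$ consists of distinct points $x_0^\ast,\ldots,x_{T-1}^\ast$ with $f(x_i^\ast)=x_{i+1}^\ast$. Its \emph{slopes} are $s_i=f'(x_i^\ast)$ and its multiplier is $\mu=s_0\cdots s_{T-1}$. The indices of $x_i^\ast$ and $s_i$ are taken modulo $T$.

A \emph{control with prehistory $n$} is a sequence of differentiable functions $\Psi_k:\mathbb{R}^{2n}\rightarrow\mathbb{R}$, $k\geq n-1$, independent of $f$, that acts in \eqref{system} by
$$u(k)=\Psi_k\big(x(k),\ldots,x(k-n+1);\,f(x(k)),\ldots,f(x(k-n+1))\big).$$
We require, for every $f$, that $u(k)=0$ whenever $x(k-n+1),\ldots,x(k)$ are consecutive points of a $T$-cycle. We speak of an \emph{output control} if the $\Psi_k$ depend only on the second group of variables, and of a \emph{state control} if they depend only on the first.

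A cycle \emph{has rate} $\rho>0$ under a control if there are $C,\delta>0$ such that
\begin{equation}\label{rate}
|x(k)-x_k^\ast|\leq C\rho^{k/T}\max_{0\leq i<n}|x(i)-x_i^\ast|,\qquad k\geq0,
\end{equation}
whenever the maximum is less than $\delta$, whichever point of the cycle is labelled $x_0^\ast$. The cycle is \emph{stabilized} if it has a rate $\rho<1$. The constants may depend on $f$ and on the cycle.

Throughout, $M\subset\mathbb{R}\setminus\{1\}$ is a finite union of nondegenerate compact intervals. For $0\leq\theta<1$ there is a unique function
\begin{equation}\label{V}
V(z)=\theta\log|z|+\int\log|z-t|\,d\sigma(t)+c,
\end{equation}
where $c\in\mathbb{R}$ and $\sigma$ is a positive measure of mass $1-\theta$ with support $S\subset M$, such that
\begin{equation}\label{frostman}
V\leq0\ \text{ on }M,\qquad V=0\ \text{ on }S.
\end{equation}
Indeed, $\sigma/(1-\theta)$ is the equilibrium measure of $M$ for the weight $|z|^{\theta/(1-\theta)}$. By \cite[Theorems I.1.3 and I.3.3]{safftotik} it is the unique probability measure of finite energy on $M$ for which, with a suitable $c$, we have $V\geq0$ on $S$ and $V\leq0$ on $M$ outside a polar set. The exceptional set is empty here, because an interval is non-thin at each of its points while $F_\sigma$ polar sets are thin \cite[\S3.8]{ransford}.

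The set $S$ has positive capacity, and $0\notin S$ if $\theta>0$. The integral in \eqref{V} is continuous on $S$, and hence on $\mathbb{C}$ by the continuity principle \cite[\S3.1]{ransford}. We set
$$G_\theta(M)=V(1).$$
For $\theta=0$, $V$ is the Green function of the complement of $M$ with pole at infinity. In that case $c=-\log\capa M$ and $G_0(M)>0$.

Our first lemma takes the place of the characteristic polynomial of \cite{dhks}.

\begin{lem}\label{poly}
To each control with prehistory $n$ there correspond polynomials $P_k(s_0,\ldots,s_{T-1})$, $k\geq0$, with the following properties.
\begin{enumerate}
\item[(i)] $P_k$ has total degree at most $k$, and $P_k(1,\ldots,1)=1$.
\item[(ii)] For an output control, every monomial of $P_k$ has degree at least $k/n$.
\item[(iii)] For a state control, $P_k-s_0s_1\cdots s_{k-1}$ has degree less than $k$.
\item[(iv)] If the points $0,1,\ldots,T-1$, in this order, form a cycle of $f$ with slopes $s\in\mathbb{R}^T$, and this cycle has rate $\rho$, then $|P_k(s)|=O(\rho^{k/T})$.
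\end{enumerate}
\end{lem}

\begin{proof}
Let $f$ have the cycle $x_i^\ast=i$, $0\leq i<T$, with slopes $s$. Start the system from
$$x(i)=x_i^\ast+\varepsilon s_0\cdots s_{i-1},\qquad 0\leq i<n,$$
and let $P_k$ be the derivative of $x(k)$ with respect to $\varepsilon$ at $\varepsilon=0$. For $\varepsilon=0$ the trajectory is the cycle itself. Thus $P_i=s_0\cdots s_{i-1}$ for $i<n$, and the chain rule gives
$$P_{k+1}=s_kP_k+\sum_{i=0}^{n-1}\big(\alpha_{k,i}+\beta_{k,i}s_{k-i}\big)P_{k-i},\qquad k\geq n-1.$$
Here $\alpha_{k,i}$ and $\beta_{k,i}$ are the partial derivatives of $\Psi_k$ at the point $(x_k^\ast,\ldots,x_{k-n+1}^\ast;x_{k+1}^\ast,\ldots,x_{k-n+2}^\ast)$, which does not depend on $f$. Hence $P_k$ is a polynomial in $s$, of degree at most $k$, determined by the control alone.

For an output control all $\alpha_{k,i}$ vanish, and (ii) follows by induction since $1+(k-i)/n\geq(k+1)/n$ for $i\leq n-1$. For a state control all $\beta_{k,i}$ vanish, which gives (iii). Dividing \eqref{rate} by $|\varepsilon|$ and letting $\varepsilon\to0$ gives (iv).

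Finally, choose a smooth $f$ with $f(x)=x_{i+1}^\ast+(x-x_i^\ast)$ near each $x_i^\ast$. For small $\varepsilon$ the points $x_i^\ast+\varepsilon$ form a $T$-cycle as well, and the control vanishes along it. So $x(k)=x_k^\ast+\varepsilon$ for all $k$, and $P_k(1,\ldots,1)=1$.
\end{proof}

The next lemma lets us pass from real slopes to complex ones. Part (a) is a crude form of the polynomial lemma of Leja.

\begin{lem}\label{laurent}
Let $\ell_k(t)=\sum_{|j|\leq k}c_{k,j}t^j$, $k\geq1$, have complex coefficients, and for $t\neq0$ let $\chi(t)=\limsup_{k\to\infty}\frac1k\log|\ell_k(t)|$.
\begin{enumerate}
\item[(a)] If $\chi<\infty$ at each point of a nondegenerate closed segment $J\subset\mathbb{C}\setminus\{0\}$, then there is a constant $C$ such that $\frac1k\log|\ell_k(t)|\leq C+\big|\log|t|\big|$ for all $k$ and all $t\neq0$.
\item[(b)] Let $\gamma\in\mathbb{R}$. If $\chi(t)<\gamma$ for all real $t\neq0$, then $\chi(t)<\gamma$ for all complex $t\neq0$.
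\end{enumerate}
\end{lem}

\begin{proof}
The closed sets $\{t\in J:|t^k\ell_k(t)|\leq B^k\text{ for all }k\}$, $B=1,2,\ldots$, cover $J$. By Baire's theorem one of them contains a nondegenerate segment. The Bernstein--Walsh inequality on that segment, applied to the polynomial $t^k\ell_k(t)$ of degree at most $2k$, gives $|t^k\ell_k(t)|\leq e^{Ck}\max(1,|t|)^{2k}$ on $\mathbb{C}$. This is (a).

For (b), let $\zeta\notin\mathbb{R}$ and consider on $\mathbb{R}$ the Poisson probability measure $dm(t)=\pi^{-1}|\Im\zeta|\,|t-\zeta|^{-2}dt$. For every $a\in\mathbb{C}$,
$$\int\log|t-a|\,dm(t)=\max\big(\log|\zeta-a|,\log|\zeta-\bar a|\big)\geq\log|\zeta-a|,$$
with equality for $a=0$. Factoring $t^k\ell_k(t)$, we obtain
$$\log|\ell_k(\zeta)|\leq\int\log|\ell_k|\,dm.$$
The majorant in (a) is integrable with respect to $m$. So Fatou's lemma yields $\chi(\zeta)\leq\int\chi\,dm<\gamma$.
\end{proof}

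We now come to the lower bound.

\begin{lem}\label{lower}
Fix a control with prehistory $n$ and a real number $\gamma$. Suppose that every $T$-cycle with multiplier in $M$, of every polynomial $f$, has some rate smaller than $e^\gamma$. Then
\begin{enumerate}
\item[(a)] $\gamma>-G_0(M)$;
\item[(b)] $\gamma>-G_{1/n}(M)$, if the control is an output control and $n\geq2$;
\item[(c)] $\gamma>\log\capa M$, if the control is a state control.
\end{enumerate}
\end{lem}

\begin{proof}
By Hermite interpolation, every $s\in\mathbb{R}^T$ occurs as the slopes of the cycle $0,1,\ldots,T-1$ of some polynomial. Fix $\mu\in M\setminus\{0\}$. By Lemma \ref{poly}(iv),
\begin{equation}\label{gauge}
\limsup_{k\to\infty}\frac Tk\log\left|P_k\left(\frac{\mu}{s_1\cdots s_{T-1}},s_1,\ldots,s_{T-1}\right)\right|<\gamma
\end{equation}
for all nonzero real $s_1,\ldots,s_{T-1}$. In each of these variables the expression inside the modulus is a Laurent polynomial with exponents between $-k$ and $k$. Applying Lemma \ref{laurent}(b) to one variable after another, we see that \eqref{gauge} holds for all nonzero complex $s_1,\ldots,s_{T-1}$. (For $T=1$ there is nothing to do.) We take them all equal to a $T$th root of $\mu$. With $h_k(\nu)=P_k(\nu,\ldots,\nu)$, this gives
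\begin{equation}\label{star}
\limsup_{k\to\infty}\frac Tk\log|h_k(\nu)|<\gamma\qquad\text{whenever }\nu^T\in M\setminus\{0\}.
\end{equation}
The set of such $\nu$ contains a segment. By Lemma \ref{laurent}(a) and the maximum principle, the functions $\frac Tk\log|h_k|$ are uniformly bounded above on every disc.

Let $\theta=1/n$ in case (b), and $\theta=0$ in cases (a) and (c). Take $V$ and $S$ as in \eqref{V}, and let $E=\{\nu:\nu^T\in S\}$. This is a compact set of positive capacity lying on finitely many rays from the origin. Its complement $\Omega$ in the Riemann sphere is connected and contains $1$ and $\infty$. Consider
$$v_k(\nu)=\frac Tk\log|h_k(\nu)|-V(\nu^T),$$
which is subharmonic in $\Omega\setminus\{0,\infty\}$. It is bounded above near $\infty$, since $\deg h_k\leq k$ and $V(\nu^T)=T\log|\nu|+c+o(1)$. It is also bounded above near $0$. This is clear if $\theta=0$. If $\theta=1/n$, then $V(\nu^T)=\frac Tn\log|\nu|+O(1)$ near $0$, while $h_k$ vanishes there to order at least $k/n$ by Lemma \ref{poly}(ii). Hence $v_k$ extends to a subharmonic function on $\Omega$.

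Let $\omega_\zeta$ be the harmonic measure of $\Omega$ at $\zeta\in\Omega$. It is a probability measure on $E$ without atoms \cite[\S4.3]{ransford}. Since $V(\nu^T)\to0$ as $\nu$ approaches $E$, we have
$$v_k(\zeta)\leq\int_E\frac Tk\log|h_k|\,d\omega_\zeta.$$
Fatou's lemma and \eqref{star} now show that $\limsup_kv_k(\zeta)<\gamma$.

As $h_k(1)=1$, we have $v_k(1)=-G_\theta(M)$ for all $k\geq1$. This proves (a) and (b). For a state control $h_k$ is monic of degree $k$ by Lemma \ref{poly}(iii). Then $v_k(\infty)=-c=\log\capa M$, which proves (c).
\end{proof}

The coefficients of our controls will come from the quantiles of $\sigma$. For $1\leq i\leq d$ let $t_{i,d}\in S$ be the least $t$ with $\sigma((-\infty,t])\geq(1-\theta)i/d$, and set
$$F_d(z)=\prod_{i=1}^d(z-t_{i,d}),\qquad p_d(z)=\frac{F_d(z)}{F_d(1)}.$$

\begin{lem}\label{quantile}
For $0\leq\theta<1$ we have
\begin{align*}
\limsup_{d\to\infty}\,\max_{z\in M}|z|^\theta|F_d(z)|^{(1-\theta)/d}&\leq e^{-c},\\
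\limsup_{d\to\infty}\,\max_{z\in M}|z|^\theta|p_d(z)|^{(1-\theta)/d}&\leq e^{-G_\theta(M)}.
\end{align*}
\end{lem}

\begin{proof}
The distribution function of $\sigma_d=\frac{1-\theta}{d}\sum_i\delta_{t_{i,d}}$ differs from that of $\sigma$ by at most $1/d$, so $\sigma_d\to\sigma$ weakly. Let $z_d\in M$ be a point where the first maximum is attained, and consider any subsequence along which $z_d\to z$. Replacing the logarithm by $\max(\log,-R)$, passing to the limit, and letting $R\to\infty$, we get
$$\limsup\int\log|z_d-t|\,d\sigma_d(t)\leq\int\log|z-t|\,d\sigma(t).$$
The first upper limit along this subsequence is therefore at most $e^{V(z)-c}\leq e^{-c}$. Since $\log|1-t|$ is continuous on $S$, we also have $|F_d(1)|^{(1-\theta)/d}\to e^{V(1)-c}$. The second inequality follows.
\end{proof}

\begin{thm}\label{main}
Let $T\geq1$, $N\geq2$, and $n=(N-1)T+1$. Let $M\subset\mathbb{R}\setminus\{1\}$ be a finite union of nondegenerate compact intervals, and let $G=G_{1/n}(M)$.
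\begin{enumerate}
\item[(a)] For every output control with prehistory $n$, some polynomial $f$ has a $T$-cycle with multiplier in $M$ that has no rate smaller than $e^{-G}$.
\item[(b)] If $e^{-G}<\rho<1$, there are coefficients $a_j(k)$, periodic in $k$, such that under the control \eqref{dfc} every $T$-cycle with multiplier in $M$, of every differentiable $f$, has rate $\rho$. If $M\subset(-\infty,0]$, these coefficients are nonnegative and also stabilize all $T$-cycles with $|\mu|<1$.
\end{enumerate}
In particular, an output control with prehistory $n$ that stabilizes all $T$-cycles with multiplier in $M$ exists if and only if $G>0$.
\end{thm}

\begin{proof}
If (a) failed, Lemma \ref{lower}(b) with $\gamma=-G$ would give $-G>-G$.

For (b), we first associate a \emph{round} of $n$ steps to a real polynomial $q(z)=a_1z^{N-1}+\cdots+a_N$ with $q(1)=1$. Suppose the round begins at time $k_0$ with $x(k_0)=x$. For $k_0\leq k\leq k_0+n-2$ we use the coefficients $(1,0,\ldots,0)$, so that $u(k)=0$. At $k=k_0+n-1$ we use $(a_1,\ldots,a_N)$. Writing $f^m$ for the $m$th iterate of $f$, we obtain
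$$x(k_0+n)=\sum_{j=1}^Na_jf^{(N-j)T+1}(x).$$
This is the map studied in \cite{dis}. It sends $x_i^\ast$ to $x_{i+1}^\ast$, and its derivative at $x_i^\ast$ is $s_iq(\mu)$.

Now let $\theta=1/n$ and $d=r(n-1)=rT(N-1)$, so that $(1-\theta)/d=1/(rn)$. By Lemma \ref{quantile} we may fix an integer $r$ with
$$\max_{z\in M}|z^rp_d(z)|<\rho^{rn}.$$
The zeros of $p_d$ are real, so $p_d=q_1\cdots q_{rT}$ with real polynomials $q_l$ of degree $N-1$ and $q_l(1)=1$. Beginning at time $n-1$, we run the rounds associated to $q_1,\ldots,q_{rT}$ and repeat them periodically.

One period of the control lasts $rnT$ steps. During it the state depends only on the state at its beginning; let $\Phi$ be the map that gives the state at its end. Each slope $s_i$ is contributed by exactly $r$ of the rounds. Hence $\Phi$ fixes each point $x^\ast$ of the cycle, and
\begin{equation}\label{return}
\Phi'(x^\ast)=\mu^rq_1(\mu)\cdots q_{rT}(\mu)=\mu^rp_d(\mu).
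\end{equation}
If $\mu\in M$, then $|\Phi(x)-x^\ast|\leq\rho^{rn}|x-x^\ast|$ near $x^\ast$, and this inequality may be iterated since $\rho<1$. The finitely many maps giving the intermediate states are differentiable, so they increase a small deviation by at most a constant factor. This proves \eqref{rate}.

If $M\subset(-\infty,0]$, the zeros of each $q_l$ are negative, so its coefficients are positive. For $|\mu|<1$ we then have $|q_l(\mu)|\leq1$ and $|\Phi'(x^\ast)|\leq|\mu|^r<1$.
\end{proof}

\section{Stabilization of cycles with multipliers in an interval}

To apply Theorem \ref{main} we need $V$ for an interval. The formula belongs to the theory of incomplete polynomials \cite{lorentz,saffvarga,safftotik}, and we include a short verification.

\begin{lem}\label{interval}
Let $0<\theta<1$, and let $M\not\ni1$ be the interval with endpoints $A$ and $B$, where $B\neq0$ and $0\leq A/B<1$. Set
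$$\tau=\max\big(\theta,\sqrt{A/B}\big),\qquad w=\sqrt{\frac{1-\tau^2B}{1-B}}.$$
Then
\begin{equation}\label{explicit}
G_\theta(M)=\log\left|\frac{w+1}{w-1}\right|-\theta\log\left|\frac{w+\tau}{w-\tau}\right|.
\end{equation}
\end{lem}

\begin{proof}
Let $S\subset M$ be the interval with endpoints $\tau^2B$ and $B$. The function $w(z)=\sqrt{(z-\tau^2B)/(z-B)}$ maps the complement of $S$ in the Riemann sphere conformally onto the right half-plane, with $w(\infty)=1$ and $w(0)=\tau$. Let $V(z)$ be the right side of \eqref{explicit} with $w=w(z)$, and let $V=0$ on $S$. Then $V$ is continuous off $0$ and harmonic off $S\cup\{0\}$. It equals $\theta\log|z|+O(1)$ near $0$ and $\log|z|+O(1)$ near $\infty$.

At $w=iy$ the derivative of $V$ with respect to $\Re w$ is
$$\frac{2}{1+y^2}-\frac{2\theta\tau}{\tau^2+y^2},$$
which is nonnegative because $\theta\leq\tau<1$. So at interior points of $S$ both normal derivatives of $V$, directed away from $S$, are nonnegative, and $V$ is subharmonic there. The endpoints of $S$ are removable by continuity. Thus $V$ is subharmonic in $\mathbb{C}$, with Riesz measure $\theta\delta_0+\sigma$ of total mass $1$, where $\sigma$ is carried by $S$. By Liouville's theorem $V$ has the form \eqref{V}.

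It remains to check that $V\leq0$ on $M\setminus S$. This set is empty unless $\tau=\theta$. In that case $0<w\leq\theta$ on it, and
$$V=2\artanh w-2\theta\artanh(w/\theta)\leq0$$
by comparison of the power series. So \eqref{frostman} holds.
\end{proof}

\begin{thm}\label{threshold}
Let $T\geq1$, $N\geq2$, $n=(N-1)T+1$, and $L>0$, and let $L_n$ be given by \eqref{Ln}. The following are equivalent.
\begin{enumerate}
\item[(i)] Some output control with prehistory $n$ stabilizes every $T$-cycle with multiplier in $[-L,0]$ of every polynomial $f$.
\item[(ii)] The control \eqref{dfc}, with suitable nonnegative periodic coefficients, stabilizes every $T$-cycle with multiplier in $[-L,1)$ of every differentiable $f$.
\item[(iii)] $L<L_n$.
\end{enumerate}
Moreover $L_2=8$, $L_3=9+6\sqrt3$, and $L_n=\kappa^{-2}n^2+O(1)$, where $\kappa=\sqrt{y_\ast^2-1}$ and $y_\ast$ is the positive root of $y\tanh y=1$. The least $N\geq2$ for which these conditions hold is $\kappa\sqrt L/T+O(1)$, with an absolute implied constant.
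\end{thm}

\begin{proof}
Apply Lemma \ref{interval} with $A=0$, $B=-L$, and $\tau=\theta=1/n$. With $y=nw=\sqrt{(n^2+L)/(1+L)}$ we get
\begin{equation}\label{Gy}
nG_{1/n}([-L,0])=n\log\frac{n+y}{n-y}-\log\frac{y+1}{y-1}.
\end{equation}
The right side increases strictly from $-\infty$ to $\infty$ as $y$ runs over $(1,n)$, so $y_n$ is well defined. As $L$ increases from $0$ to $\infty$, $y$ decreases from $n$ to $1$, and $L=(n^2-y^2)/(y^2-1)$. Hence \eqref{Gy} is positive exactly when $L<L_n$. Theorem \ref{main} now shows that (i) implies (iii) and that (iii) implies (ii). Clearly (ii) implies (i).

For $n=2$ and $n=3$ the equation for $y_n$ reduces to $3y^2=4$ and $y^4+18y^2=27$, which give the stated values. In general it may be written as
$$\theta^{-1}\artanh(\theta y)=\artanh(1/y),\qquad\theta=1/n.$$
The left side is $y+\theta^2y^3/3+\cdots$, an analytic function of $\theta^2$ and $y$. At $\theta=0$ the equation has the simple root $y_\ast=1.19967\ldots$. The implicit function theorem gives $y_n=y_\ast+O(n^{-2})$, and so $L_n=\kappa^{-2}n^2+O(1)$. Consequently there is an absolute constant $C$ such that (iii) holds when $n>\kappa\sqrt L+C$ and fails when $n<\kappa\sqrt L-C$. This gives the last assertion.
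\end{proof}

The number $\kappa=0.66274\ldots$ is known in celestial mechanics as the Laplace limit. The coefficients in (ii) are explicit. When $\tau=\theta$, the function $V$ is locally the real part of a primitive of $w(z)/z$, so the zeros of the polynomials $q_l$ are the quantiles of
$$d\sigma(t)=\frac{1}{\pi|t|}\sqrt{\frac{|t|-L/n^2}{L-|t|}}\;dt,\qquad -L<t<-\frac{L}{n^2}.$$
Since the coefficients are nonnegative, an interval that is invariant under $f$ remains invariant under the control.

A short period already gives much of the gain. Let $T=N=2$, where constant coefficients cannot pass $L=4$ \cite{fejer} and $L_3=19.39\ldots$. Act at every third step, using alternately $(a_1,a_2)=(\frac17,\frac67)$ and $(\frac1{13},\frac{12}{13})$. As in \eqref{return},
$$\Phi'(x^\ast)=\frac{\mu(\mu+6)(\mu+12)}{91}.$$
This cubic equals $-1$ at $-13$ and $1$ at $1$, and its critical values $\pm48\sqrt3/91$ are less than $1$ in modulus. So all $2$-cycles with $-13<\mu<1$ are stabilized.

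In a chaotic system the multipliers of long cycles typically grow exponentially with $T$ and may have either sign. The next theorem shows that $N$ need not grow at all, provided the modulus of the multiplier is known to within a fixed factor.

\begin{thm}\label{long}
Fix $N\geq2$, $\Lambda>0$, and $K>1$, and let
$$M_T=\{\mu\in\mathbb{R}:e^{\Lambda T}\leq|\mu|\leq Ke^{\Lambda T}\}.$$
If $K<\coth\frac{\Lambda}{N-1}$, then for all large $T$ a control \eqref{dfc} with periodic coefficients stabilizes every $T$-cycle with multiplier in $M_T$ of every differentiable $f$. If $K>\coth\frac{\Lambda}{N-1}$, then for all large $T$ no output control with prehistory $(N-1)T+1$ does so.
\end{thm}

\begin{proof}
Let $\theta=1/((N-1)T+1)$, $A=e^{2\Lambda T}$, and $B=K^2A$. If $V$ satisfies \eqref{V} and \eqref{frostman} for $[A,B]$, then $\frac12V(z^2)$ satisfies them for $M_T$. Hence $2G_\theta(M_T)=G_\theta([A,B])$. For large $T$ we have $\tau=1/K$ in Lemma \ref{interval}, and
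$$\tau^2-w^2=\frac{K^2-1}{K^2(B-1)}.$$
So $w\to1/K$ and $\log\left|\frac{w+\tau}{w-\tau}\right|=2\Lambda T+O(1)$. Therefore
$$\lim_{T\to\infty}G_\theta(M_T)=\artanh\frac1K-\frac{\Lambda}{N-1},$$
and both assertions follow from Theorem \ref{main}.
\end{proof}

\section{Stabilization by controls that use past states}

The control of Pyragas and Morg\"ul, in which $u(k)$ is a multiple of $x(k)-x(k-T)$, is a state control. For $T=1$, bounds on the sets of multipliers that a linear state control with constant coefficients can stabilize were obtained in \cite{limitations}. We now find the exact limit for all $T$ and all state controls. We also determine what happens when past states and past values of $f$ are both available.

\begin{thm}\label{state}
Let $T\geq1$ and let $M$ be as in Theorem \ref{main}. Set
$$\rho_0=e^{-G_0(M)}<1,\qquad \rho_1=\max(\rho_0,\capa M).$$
\begin{enumerate}
\item[(a)] Under every control, some polynomial has a $T$-cycle with multiplier in $M$ that has no rate smaller than $\rho_0$. If $\rho_0<\rho<1$, some linear periodic control with prehistory $T$ gives the rate $\rho$ to all $T$-cycles with multiplier in $M$.
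\item[(b)] Under every state control, some polynomial has a $T$-cycle with multiplier in $M$ that has no rate smaller than $\rho_1$. If $\rho_1<\rho<1$, some linear periodic state control, with sufficiently long prehistory, gives the rate $\rho$ to all $T$-cycles with multiplier in $M$.
\end{enumerate}
In particular, a state control stabilizing all $T$-cycles with multiplier in $M$ exists if and only if $\capa M<1$. For an interval this means that its length is less than $4$.
\end{thm}

\begin{proof}
The negative assertions follow from parts (a) and (c) of Lemma \ref{lower}, with $\gamma=\log\rho_0$ and $\gamma=\log\rho_1$. For the constructions we use Lemma \ref{quantile} with $\theta=0$.

In (a) we apply Richardson's iteration to $f^T$. Fix $d$ with $\max_M|p_d|<\rho^d$. To a zero $t$ of $p_d$ we associate a round of $T$ steps, in which $u(k)=0$ except at the last step, where
$$u(k)=\frac{t}{1-t}\big(f(x(k))-x(k+1-T)\big).$$
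This round sends $x$ to $(f^T(x)-tx)/(1-t)$, with derivative $(\mu-t)/(1-t)$ on the cycle. The $d$ rounds together last $dT$ steps and have derivative $p_d(\mu)$. We repeat them periodically and conclude as in Theorem \ref{main}.

In (b) let $H(z)=(z-1)F_d(z)+p_d(z)$. By Lemma \ref{quantile} we may fix $d$ with $\max_M|H|<\rho^{d+1}$. The polynomial $H$ is monic of degree $d+1$ and $H(1)=1$, so there are real $e_j$ with
$$H(z)=z^{d+1}+\sum_{j=0}^{d-1}e_j(z^{j+1}-z^j).$$
We repeat a single round of $(d+1)T$ steps. If it begins at time $k_0$, we set $u(k)=0$ except at its last step, where
$$u(k)=\sum_{j=0}^{d-1}e_j\big(x(k_0+(j+1)T)-x(k_0+jT)\big).$$
This is a state control with prehistory $(d+1)T$. The derivative of the round on the cycle is $H(\mu)$, and we conclude as before. Finally, the capacity of an interval is a quarter of its length.
\end{proof}

\section{Conclusions and Future Directions}

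For differentiable time dependent controls of one dimensional maps, the intervals $[-L,0]$ of multipliers that can be stabilized are determined by what the control remembers. If it remembers only states, the condition is $L<4$, even with arbitrarily long prehistory. If it remembers the last $n=(N-1)T+1$ values of $f$, with $N\geq2$, the condition is $L<L_n$, and the control of \cite{dhks} with periodic coefficients is as good as any other. If it remembers both, every $L$ is possible and only the rate is limited.

For the problem of \cite{dhks} with constant coefficients, Theorem \ref{main} supplies only a necessary condition. Our results are local, and we have not estimated the basins of attraction. Rules that compute the coefficients from the observed trajectory, such as Anderson's method \cite{anderson} for $T=1$, are in general not differentiable at the cycle and are not covered by Lemma \ref{lower}.

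Lemma \ref{lower}(b) holds for every $n\geq2$, whereas our construction needs $T$ to divide $n-1$. This suggests the following.\\

\noindent{\bf Problem:} Let $T\geq2$, $N\geq2$, and $(N-1)T+1<n\leq NT$. For output controls with prehistory $n$, the supremum of the admissible $L$ lies between $L_{(N-1)T+1}$ and $L_n$. Is an additional fraction of a period of prehistory ever of use?\\

It would also be of interest to treat maps of $\mathbb{R}^m$ with nonreal multipliers under controls with matrix gains. There the linearized system may depend on $\mu$ and $\bar\mu$ together, and we expect potential theory in several complex variables to be needed.

\end{document}
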